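# Disagreement Replaces Dither: Regret Laws for Mean Field Stochastic Adaptive Control with a Common Plant

Claude

*Autonomous unpublished manuscript*

**Abstract.** In mean field (MF) stochastic adaptive control, each agent observes a random subset of the population and adds a dither to its input. We show that when the agents share one unknown linear plant, the random subsets can do the work of the dither. After a common test input of unit duration, each agent applies the certainty equivalence MF law to its least squares estimate. Agents with different samples disagree, and their disagreement supplies the excitation.

The plant is any stabilizable one with nondegenerate noise, the cost weights are positive definite, and the MF coupling is contractive. For $N$ agents with fixed samples of size of order $d$, where $N^\alpha\le d\le N^{1-\alpha}$, we derive a deterministic equation for the information in the population. With high probability, and for some $\beta>0$:

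(i) under uniform sampling the average regret is $(C_*+o(1))\sqrt{t/d}$ for $d\ll t\le\exp(N^\beta)$, with $C_*$ given by a matrix equation;

(ii) when classes of agents observe one another symmetrically, their regret exponents for $d\ll t\le dN^\beta$ are determined by the minimum norm fractional vertex cover of the class graph.

If the samples are redrawn in every period, then with high probability the order $\sqrt{t/d}$ holds up to logarithms for all $t\ge d$. For $d=N/2$ this matches, up to logarithms, a lower bound for centralized control.

## I. Introduction

*Overview*

MF control [2], [3] gives decentralized $\epsilon$-Nash strategies for large populations with known parameters. When the parameters are unknown, the agents must identify them in closed loop. The usual solution asks each agent to perturb its own input, at its own expense. This paper determines how fast a population learns when, after a short initial test, nobody does so.

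*Stochastic Adaptive Control*

Data generated by a fixed feedback determine only the closed loop, so certainty equivalence can settle on a wrong model [4]–[6]. Standard remedies are cost biasing [7], diminishing excitation [8], [9], and randomized estimates [10]. For one agent in discrete time the optimal regret has order $\sqrt t$ [11], and exact asymptotics are known for dithered laws [12]. Faster rates are possible in structured or degenerate models [13], [14].

*MF Stochastic Adaptive Control*

Kizilkale and Caines [1] combine a dither with observation of a random subset of agents. The subset grows with the population but is a vanishing fraction of it. Their results concern long run averages, and they ask how the observed fraction and the rates of convergence affect them. Later work uses posterior sampling [15], integral reinforcement learning [16], or networked communication [17].

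We answer the rate question, with the dither removed, for a population with a common plant. The information that an agent collects about the input matrix is the accumulated control error of the agents it observes. Their errors are in turn set by the inverse of their own information. This loop closes into a deterministic MF equation, from which we obtain exact regret constants and exponents.

Several earlier ideas are related. Limited observation is known to help myopic agents in bandit problems [18], [19]. Our population with redrawn samples acts as an online bootstrap [20]. The need to keep an ensemble dispersed also appears in [21], where noise is injected and the ensemble grows with the horizon. A residual bootstrap for a single LQ controller is studied in [22]. The derivative of the gain in Section II-C and the lower bound argument follow [6], [11]. Proposition 4.3 uses the maximum margin argument for gradient flows [23], [24].

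Unlike [1], we do not treat agents with different plants. Our agents use observed inputs only as regressors and do not infer their peers' beliefs from them.

*Notation*

Norms are Euclidean or operator norms, $\|\cdot\|_F$ is the Frobenius norm, and symmetric matrices are ordered as quadratic forms. Two such matrices *agree within a factor* $\lambda$ if $\lambda^{-1}X\le Y\le\lambda X$. Positive constants $c,C$ depend only on the fixed model data and on $\alpha$.

## II. Problem Formulation and Control Law Specification

### A. Review of Non-Adaptive MF Stochastic Control

Agent $i\le N$ has state $x_i\in\mathbb R^n$, input $u_i\in\mathbb R^m$, and dynamics and cost
$$dx_i=(Ax_i+Bu_i+f)\,dt+D\,dw_i,\qquad J_i=\limsup_{T\to\infty}\frac1T\int_0^T\big(\|x_i-g(x^N)\|_Q^2+\|u_i\|_R^2\big)dt,$$
where $x^N=N^{-1}\sum_jx_j$. The parameter $\theta=[A,f,B]$ is unknown, while $Q,R,g$ are known.

**A1:** $(A,B)$ is stabilizable, $Q>0$, $R>0$, and $D$ is invertible. The $w_i$ are independent standard Wiener processes, and all agents start at one deterministic point.

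We choose input coordinates with $R=I$. The stationary MF equations are
$$A^\top\Pi+\Pi A-\Pi BB^\top\Pi+Q=0,\qquad \Pi>0,\qquad F=A-BB^\top\Pi,$$
$$F^\top\sigma=Qz-\Pi f,\qquad F\bar x=BB^\top\sigma-f,\qquad z=g(\bar x).\tag{1}$$

**A2:** $g$ is $C^2$ with Lipschitz constant $L_g$, and $L_g\|F^{-1}BB^\top F^{-\top}Q\|<1$.

By contraction and the implicit function theorem, (1) has a unique solution for all parameters near $\theta$, and it is a $C^2$ function of the parameter. With $\chi_i=(x_i;1)$, the non-adaptive MF law is
$$u_i^0=\mathbf K(\theta)\chi_i,\qquad \mathbf K(\theta)=-B^\top[\Pi,\sigma].$$
We set $\mathbf K=0$ at parameters where A1 or A2 fails. Under this law, let $\Sigma$ be the stationary covariance of $x_i$ and $\Omega>0$ the stationary second moment of $\chi_i$.

For any input, define the control error and the *regret* by
$$v_i=u_i-\mathbf K(\theta)\chi_i,\qquad \mathcal R_i(t)=\int_0^t\|v_i\|^2dr.$$
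By completion of squares, $\mathcal R_i$ is the excess cost over optimal tracking of $z$, up to a boundary term and a local martingale.

### B. The Dither-Free Adaptive Law

Let $\xi_{ij}(s)\in\{0,1\}$ indicate that agent $i$ observes $(x_j,u_j)$ during the period $[s,s+1)$. The sampling is independent of the noise. Fix $\alpha>0$, and let $d$ be an integer.

**A3 (fixed samples):** $N^\alpha\le d\le N^{1-\alpha}$. The population has finitely many classes $\mathcal C_a$, with fixed shares $\nu_a>0$. Fixed weights $\omega_{ab}\ge0$ are given, with no zero row, and $\mu_{ab}=\omega_{ab}\nu_b$. An agent $i\in\mathcal C_a$ observes a set $O_i$ that never changes. It consists of $i$ and, for each $b$, a uniformly random subset of $\mathcal C_b$ of size $\lfloor\mu_{ab}d\rfloor$. All subsets are independent.

One class with $\omega=1$ is the sampling scheme of [1]. We write $\bar{\mathcal R}_a$ for the average regret of class $a$.

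**A3′ (renewed samples):** $N^\alpha\le d\le N/2$. All $\xi_{ij}(s)$, including those with $i=j$, are independent Bernoulli variables with mean $p=d/N$.

> **Specification of the law**
>
> (i) On $[0,1)$ all agents apply one fixed bounded deterministic input. Its components and the constant function are linearly independent in $L^2[0,1]$.
>
> (ii) At each integer $t\ge1$, with $\psi_j=(\chi_j;u_j)$, agent $i$ computes
> $$\hat\theta_i(t)=\Big(\sum_j\int_0^t\xi_{ij}\,dx_j\,\psi_j^\top\Big)\Big(\sum_j\int_0^t\xi_{ij}\psi_j\psi_j^\top dr\Big)^{-1},$$
> using the pseudoinverse if necessary.
>
> (iii) On $[t,t+1)$ it applies $\hat u_i=\mathbf K(\hat\theta_i(t))\chi_i$.

No stabilizing gain or parameter set is supplied. There is no rank condition on $B$, and $m>n$ is allowed.

For comparison, under A3 we also allow a dither. In period $s\ge1$ each agent then adds an independent $N(0,S_s)$ vector to its input, where $S_s=\int_{s/d}^{(s+1)/d}S(\tau)d\tau$. The *schedule* $S\ge0$ is a fixed continuous function with $\sqrt{1+\tau}\,S(\tau)$ bounded. Unless stated otherwise, $S=0$.

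### C. The MF Information Equation

For $\Delta\in\mathbb R^{n\times m}$, moving $\theta$ in the direction $[-\Delta\mathbf K(\theta),\Delta]$ does not change the closed loop under $\mathbf K(\theta)$. Let $\mathcal D(\Delta)$ be the derivative of $\mathbf K$ in this direction. The differentiated Riccati equation is $F^\top\Pi'+\Pi'F=0$. Hence $\Pi'=0$, and the first $n$ columns of $\mathcal D(\Delta)$ are $-\Delta^\top\Pi$.

Let $G$ be an $n\times m$ standard Gaussian matrix. For $Y\ge0$ put
$$\mathcal Q(\Delta)=\mathcal D(\Delta)\,\Omega\,\mathcal D(\Delta)^\top,\qquad \mathcal T(Y)=\mathbb E\,\mathcal Q(DGY^{1/2}).$$
The map $\mathcal T$ is linear. Since $\mathcal D(\Delta)\chi=-\Delta^\top\Pi(x-\bar x)+\mathcal D(\Delta)(\bar x;1)$,
$$\mathcal T(Y)=\kappa Y+\mathcal T_1(Y),\qquad \kappa=\operatorname{tr}(D^\top\Pi\Sigma\Pi D)>0,\tag{2}$$
where $\mathcal T_1$ preserves positive semidefiniteness. In the *regulator case* $f=0$, $g(0)=0$, both $\bar x$ and $\sigma$ stay zero along these directions, so $\mathcal T_1=0$.

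**Definition 2.1.** With $E^0=\mathbb E\int_0^1v_iv_i^\top dr>0$, the *MF information equation* is
$$\frac{dE_a}{d\tau}=\mathcal T(X_a^{-1})+S(\tau),\qquad X_a=\sum_b\mu_{ab}E_b,\qquad E_a(0)=E^0.\tag{3}$$

Here $E_a$ is the excitation that class $a$ produces and $X_a$ is the information that it receives. The solution is global because $X_a$ increases.

### D. Asymptotic Properties of the Law

Times $t$ are integers. The terms $o(1)$ have deterministic bounds that vanish as $\min(N,t/d)\to\infty$.

**Theorem 2.1 (Fixed samples).** Let A1–A3 hold. There is $\beta>0$ such that, for large $N$, each regret statement below holds with probability at least $1-1/N$.

(a) Suppose there is one class and $\omega=1$. The equation $X=\mathcal T(X^{-1})$ has a unique solution $X_*>0$, and
$$\bar{\mathcal R}(t)=(1+o(1))\,\operatorname{tr}X_*\sqrt{2t/d},\qquad 2d\le t\le\exp(N^\beta).\tag{4}$$
In the regulator case $\operatorname{tr}X_*=m\sqrt\kappa$.

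(b) In the setting of (a), suppose that $m=1$ or that the regulator case holds. With any schedule $S$, the average regret is at least $(1-o(1))\operatorname{tr}X_*\sqrt{2t/d}$ on the same range.

(c) Suppose $\omega$ is symmetric. Let $\gamma$ minimize $\sum_a\nu_a\gamma_a^2$ subject to $\gamma_a+\gamma_b\ge1$ whenever $\omega_{ab}>0$. Then
$$\bar{\mathcal R}_a(t)=(t/d)^{\,1-\gamma_a+o(1)},\qquad 2d\le t\le dN^\beta.$$
All exponents equal $1/2$ if and only if every independent set of classes has total share at most that of its neighbours. Here the edges, loops included, are the pairs with $\omega_{ab}>0$.

**Theorem 2.2 (Renewed samples, infinite horizon).** Let A1, A2 and A3′ hold, with $N$ large. With probability at least $1-Cd^{-1/2}$, the following hold for all agents.

(a) For every $t\ge1$,
$$\|\hat\theta_i(t)-\theta\|^2\le\frac{\log^C(Nt)}{\sqrt{d(d+t)}},\qquad \mathcal R_i(t)\le\log^C(Nt)\sqrt{1+t/d}.$$

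(b) The states are long run average $L^2$ stable, and $J_i(\hat u)=J_i(u^0)$. Also $J_i(u_i,\hat u_{-i})=J_i(u_i,u^0_{-i})$ for every $u_i$, when the other agents' input processes are held fixed.

By (b), the law inherits the $\epsilon$-Nash property of the non-adaptive law in the open loop sense. This does not cover a deviator who manipulates the others' estimates.

**Proposition 2.3.** Under A1 and A2 there are $c,T_0>0$ with the following property. Take any $N$, any $T\ge T_0$, and any well posed nonanticipative law with access to all trajectories. For some parameter within $C(NT)^{-1/4}$ of $\theta$, the average regret at $T$ is at least $c\sqrt{T/N}$ with probability at least $1/4$.

Lemma 3.1 supports both theorems. Theorem 2.1 follows from Theorem 4.1 and Propositions 4.2 and 4.3. Theorem 2.2 and Proposition 2.3 are proved in Appendices D and E.

## III. Convergence Properties of the Parameter Estimates

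Least squares commutes with invertible linear changes of coordinates. In the proofs we therefore take $D=I$ and use the regressor $\phi_j=(\chi_j;v_j)$. Then $dx_j=(\mathbf F\chi_j+Bv_j)dt+dw_j$, where $\mathbf F=[A,f]+B\mathbf K(\theta)$. Put
$$V^{(j)}=\int_0^t\phi_j\phi_j^\top dr,\qquad V_i=\sum_j\int_0^t\xi_{ij}\phi_j\phi_j^\top dr,\qquad Y_i=\sum_j\int_0^t\xi_{ij}\,dw_j\,\phi_j^\top.$$
Blocks carry the subscripts $\chi\chi$, $v\chi$, $vv$. In particular $\mathcal R_j=\operatorname{tr}V^{(j)}_{vv}$.

With $\Delta_i=\hat B_i-B$ and $\delta_i=\mathbf K(\hat\theta_i)-\mathbf K(\theta)$, we have, for $\hat\theta_i$ near $\theta$,
$$[\hat{\mathbf F}_i-\mathbf F,\ \Delta_i]=Y_iV_i^{-1},\qquad \delta_i=\mathcal D(\Delta_i)+O\big(\|\hat{\mathbf F}_i-\mathbf F\|+\|\hat\theta_i-\theta\|^2\big).\tag{5}$$
The natural scales are
$$h(t)=\sqrt{d(d+t)},\qquad \mathcal N_t=\operatorname{diag}\big((dt)^{-1/2}I_{n+1},\ h(t)^{-1/2}I_m\big).$$
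In such expressions $dt$ and $ds$ denote products with the sample size. We have $h(t)\le2dt$ and $\sum_{s<t}1/h(s)\le Ch(t)/d$.

Under A3 we consider only $t\le T$, and $\Lambda_t=\Lambda$ is a constant in $[\log(NT),N^{2\beta}]$. Under A3′, $\Lambda_t=\log(Nt)$. The symbol $\tilde O(y)$ means a norm at most $C\Lambda_t^Cy$, where $t$ is the latest time involved. The constant $\beta$ is chosen last.

Let $x_j^0$ equal $x_j$ on $[0,1]$ and follow the non-adaptive law afterwards. Let
$$t_*=\min\{t\ge1:\ \|V_i(t)^{-1}\|>\Lambda_t^2/h(t)\text{ for some }i\}.$$

**Lemma 3.1.** Outside an event of probability $O(N^{-2})$, we have $t_*>2d$, and the following hold for all agents.

(i) For $1\le s<t_*$, the quantities $\hat\theta_i(s)-\theta$ and $\delta_i(s)$ are $\tilde O(h(s)^{-1/2})$. So are $v_i$ and $x_i-x_i^0$ on $[s,s+1)$.

(ii) For $0\le s<t\le t_*$, we have $\|\mathcal N_t\phi_j\|^2\le\varrho_{s,t}$ on $[s,s+1)$. The $\varrho_{s,t}$ are deterministic, with $\max_s\varrho_{s,t}=\tilde O(1/h(t))$ and $\sum_s\varrho_{s,t}=\tilde O(1/d)$. Also $\mathcal N_tV_i(t)\mathcal N_t$ and $\sup_{r\le t}\|Y_i(r)\mathcal N_t\|$ are $\tilde O(1)$.

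(iii) We have $x_j^0=\tilde O(1)$, and $\int_s^t\chi_j^0\chi_j^{0\top}dr=(t-s)\Omega+\tilde O(\sqrt{t-s})$ for $1\le s<t$.

The proof is in Appendix A. We also use block inversion. With $\Gamma=(V^{-1})_{vv}$ and $L=V_{v\chi}V_{\chi\chi}^{-1}$,
$$V^{-1}=\operatorname{diag}(V_{\chi\chi}^{-1},0)+[-L,I]^\top\Gamma[-L,I].\tag{6}$$
Thus $(\mathcal N_tV\mathcal N_t)^{-1}=\tilde O(1)$ whenever $\mathcal N_tV\mathcal N_t=\tilde O(1)$, $V_{\chi\chi}\ge c\,dt\,I$ and $\Gamma=\tilde O(1/h(t))$.

## IV. The Principal Asymptotic Results

### A. Asymptotic Behaviour of the Population

**Theorem 4.1.** Let A1–A3 hold, with any schedule $S$. There is $\beta>0$ such that the following holds for large $N$. Suppose that $T\ge d$, that $\log(NT)\le\Lambda\le N^{2\beta}$, and that
$$\Lambda^{-1}I\le X_a(\tau)/\sqrt{1+\tau}\le\Lambda I\quad\text{for all }a\text{ and }\tau\le T/d.\tag{7}$$
Then with probability at least $1-1/N$, for all $d\le t\le T$ and all $a,i$,
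$$\left|\frac{\bar{\mathcal R}_a(t)}{\operatorname{tr}E_a(t/d)}-1\right|\le N^{-\beta},\qquad \mathcal R_i(t)\le\Lambda^C\sqrt{t/d},\qquad \|\hat\theta_i(t)-\theta\|^2\le\frac{\Lambda^C}{h(t)}.$$

The proof is in Appendix B.

### B. Asymptotic Behaviour of the Information Equation

**Proposition 4.2.** Suppose there is one class and $\omega=1$. Then $X(\tau)/\sqrt{1+\tau}$ lies between $cI$ and $CI$. The equation $X_*=\mathcal T(X_*^{-1})$ has a unique positive definite solution. If $S=0$, then $X(\tau)/\sqrt{2\tau}\to X_*$. If $\mathcal T$ is a multiple of the identity map, then $\operatorname{tr}X(\tau)\ge\sqrt{2\tau}\operatorname{tr}X_*$ for every $S$.

**Proposition 4.3.** If $\omega$ is symmetric and $S=0$, then $\operatorname{tr}E_a(\tau)=\tau^{1-\gamma_a+o(1)}$ as $\tau\to\infty$. The criterion in Theorem 2.1(c) is equivalent to $\gamma\equiv1/2$.

Both are proved in Appendix C.

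*Proof of Theorem 2.1.* Apply Theorem 4.1 with $\Lambda=N^{2\beta}$. For (a) and (b) take $T=\lfloor\exp(N^\beta)\rfloor$. Proposition 4.2 gives (7) and both conclusions. For (c) take $T=\lfloor dN^\beta\rfloor$. Then (7) follows from $cI\le X_a(\tau)\le C(1+\tau)I$, and Proposition 4.3 gives the conclusion. ∎

## V. Examples

Take the scalar plant $A=-1$, $B=D=1$, $f=0$, with $Q=3$ and $g(x)=\rho x+\eta$, where $|\rho|<4/3$. Differentiating (1) gives $\kappa=1/4$ and $\mathcal D(1)(\bar x;1)=12\eta/(4-3\rho)^2$. So (4) becomes
$$\bar{\mathcal R}(t)=(1+o(1))\Big(\frac12+\frac{288\,\eta^2}{(4-3\rho)^4}\Big)^{1/2}\sqrt{t/d}.$$
For $\eta\ne0$ the cost of learning diverges as $\rho\uparrow4/3$.

Next take any plant and two classes whose samples come only from each other. Then $\gamma_1=\nu_2$ and $\gamma_2=\nu_1$. On the range of Theorem 2.1(c), the regret exponent of each class equals its share of the population.

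## VI. Conclusion

For a common plant, partial observation of a large population makes certainty equivalence self-exciting. The sample size fixes the scale of the regret, and the observation network fixes its exponents. Two questions remain: the behaviour of fixed samples beyond the horizon $\exp(N^\beta)$, and the effect of agents who interpret or manipulate their peers' actions.

## Appendix A

### Preparatory Inequalities

**(T1)** A continuous local martingale starting at zero satisfies $P(|M_t|\ge a,\ \langle M\rangle_t\le b)\le2e^{-a^2/(2b)}$.

**(T2)** A martingale with increments bounded by $\rho$ and total conditional variance at most $b$ exceeds $a$ in modulus with probability at most $2\exp(-a^2/(2b+2\rho a/3))$ [25]. For a sum of independent centred $N\times N$ matrices $Z_k$ of norm at most $\rho$, the bound holds with prefactor $2N$ and $b=\max(\|\sum\mathbb EZ_kZ_k^\top\|,\|\sum\mathbb EZ_k^\top Z_k\|)$ [26]. We also use Bernstein's inequality for independent subexponential variables.

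**(T3)** If a martingale starting at zero has conditional variances $\mathsf v_s$, then $P(\exists t:M_t\ge a+b\sum_{s<t}\mathsf v_s)\le(1+ab)^{-1}$ [27].

**(T4)** Mixing exponential supermartingales over a standard Gaussian matrix [28] gives, with probability at least $1-N^{-3}$,
$$\|Y_i(r)(I+V_i(r))^{-1/2}\|_F^2\le n\log\det(I+V_i(r))+6\log N\quad\text{for all }r\ge0.$$

Each use of (T1), (T2) or a Gaussian tail bound below fails with probability at most $Ce^{-c\Lambda_t^2}$. There are at most $(Nt)^C$ uses with latest time $t$. We discard their union and the failures of (T4), which have total probability $O(N^{-2})$.

### Proof of Lemma 3.1

The $x_j^0$ are independent stable Gaussian processes, so $x_j^0=\tilde O(1)$. For $y=x_j^0-\bar x$ and $Z=\int_s^tyy^\top dr$, Itô's formula gives
$$F\int_s^ty\,dr=[y-w_j]_s^t,\qquad FZ+ZF^\top+(t-s)I=[yy^\top]_s^t-\int_s^t(y\,dw_j^\top+dw_j\,y^\top).$$
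Now (T1) proves (iii).

The matrix $\mathbb EV^{(j)}(1)$ is positive definite. Indeed, a vanishing linear combination of $(x,1,u)$ cannot involve $x$, whose covariance is nondegenerate. It is then zero by the choice of test input. Bernstein's inequality gives $V_i(1)\ge cdI$, and so $t_*>2d$.

After time 1, the difference $e=x_j-x_j^0$ solves $\dot e=Fe+Bv_j$. Here $v_j$ is $\delta_j\chi_j$ plus a dither of size $\tilde O(h^{-1/2})$.

Suppose all $\|\delta_j\|$ are below a small fixed constant before time $s<t_*$. Since $F$ is stable, all states are $\tilde O(1)$ up to time $s$. Hence $\log\det(I+V_i(s))=O(\Lambda_s)$, and (T4) gives $\|\hat\theta_i(s)-\theta\|^2\le C\Lambda_s^3/h(s)$. This is small, so the induction continues. Variation of constants then gives (i).

For (ii), take $\varrho_{0,t}=\tilde O(1/h(t))$ and $\varrho_{s,t}=\tilde O\big(1/(dt)+1/(h(s)h(t))\big)$ for $s\ge1$. The bound on $V_i$ follows because every sample has size $\tilde O(d)$. The bound on $Y_i$ follows from (T4). ∎

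## Appendix B

### Proof of Theorem 4.1

Put $\epsilon=N^{-\alpha/6}$, $H=\lceil\epsilon^{-2}\rceil$ and $\bar t=\min(t_*,T)$. Then $H^2\le4\epsilon^2d$. Unless stated otherwise, $H^2\le s<t\le\bar t$, and sums over $s$ have this range.

Let $M_{ij}=1_{\{j\in O_i\}}$. For $i\in\mathcal C_a$ and $j\in\mathcal C_b$, let $\bar M_{ij}=\mu_{ab}d/|\mathcal C_b|$. Put $\tilde M=M-\bar M$. Applying (T2) to the independent rows, with $\rho^2,b\le Cd$, gives $\|\tilde M\|=\tilde O(\sqrt d)$. Self-observation and rounding add only $O(1)$.

For $i\in\mathcal C_a$ define
$$\bar V_a=\sum_j\bar M_{ij}V^{(j)},\quad \Gamma_a=(\bar V_a^{-1})_{vv},\quad \eta_i(t)=\|\mathcal N_t(V_i-\bar V_a)\mathcal N_t\|,\quad \zeta_i=\sum_{H^2\le s<\bar t}\frac{\eta_i(s)}s.$$
Lemma 3.1(ii) gives $\mathcal N_tV^{(j)}\mathcal N_t=\tilde O(1/d)$. Apply $\tilde M$ to each entry of these matrices, and use $\sum1/s\le C\Lambda$. As vectors in $\mathbb R^N$,
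$$\|\eta(t)\|+\|\zeta\|=\tilde O(\sqrt{N/d}).\tag{8}$$

*(i) Averaging over time.* By Lemma 3.1, $V^{(j)}_{\chi\chi}(t)=t(\Omega+\tilde O(\epsilon))$ for $H^2\le t\le\bar t$. By (6), $\mathcal N_sV_j(s)\mathcal N_s$ has inverse $\tilde O(1)$. The same holds for $\bar V_b(s)$, since by (8) some $j\in\mathcal C_b$ has $\eta_j(s)=\tilde O(\epsilon)$. As $h(s)/(ds)\le C\epsilon^2$, equation (5) gives
$$\delta_j(s)=\mathcal D(\Delta_j(s))+\tilde O(\epsilon h(s)^{-1/2}).$$

Over $H$ periods starting at $s$, the matrix $\mathcal N_sV_j\mathcal N_s$ changes by $\tilde O(H/s)=\tilde O(\epsilon^2)$. By (T1), $Y_j\mathcal N_s$ changes by $\tilde O(\epsilon)$. So $\Delta_j$ changes by $\tilde O(\epsilon h^{-1/2})$.

Split $[H^2,t]$ into blocks of length $H$ and one shorter block. On each block freeze $\Delta_j$, replace $\chi_j$ by $\chi_j^0$, and apply Lemma 3.1(iii). A dither is independent of $\chi_j^0$. Its integral against $\chi_j^0$ over a block is therefore $\tilde O(\sqrt{H/h})$, and the integral of its outer product is $\sum S_s+\tilde O(\sqrt H/h)$. Bound the interval $[1,H^2]$ by Lemma 3.1(i), and use $\sum_sh(s)^{-1/2}\le C\sqrt{th(t)/d}$. This gives
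$$\begin{aligned}V^{(j)}_{v\chi}(t)&=\sum_s\mathcal D(\Delta_j(s))\Omega+\tilde O\big(\epsilon\sqrt{th(t)/d}\big),\\ V^{(j)}_{vv}(t)&=V^{(j)}_{vv}(1)+\sum_s\big[\mathcal Q(\Delta_j(s))+S_s\big]+\tilde O(\epsilon h(t)/d).\end{aligned}\tag{9}$$

*(ii) Averaging over agents.* Let $U=\mathcal C_b$ with $n_U=N$, or $U=O_i\cap\mathcal C_b$ with $n_U=d$. Fix $s$, and let $y_j,y'_j$ be two given entries of $Y_j(r)\mathcal N_s$, for $r\le s$.

Consider the local martingales $\sum_Uy_j$ and $\sum_U(y_jy_j'-\langle y_j,y_j'\rangle)$. The noise $w_l$ enters $(M^\top1_U)_l$ of their terms. By Lemma 3.1(ii), both have quadratic variation at most
$$\tilde O(1/d)\,\|M^\top1_U\|^2=\tilde O\big(d|U|^2/N+|U|\big)=\tilde O(\epsilon^2n_U^2).$$
By (T1), both are $\tilde O(\epsilon n_U)$ at time $s$.

Replace $\Delta_j$ by the last $m$ columns of $Y_j\bar V_b^{-1}$. The error is $\tilde O(\eta_jh^{-1/2})$. The random matrix $\bar V_b^{-1}$ is common to all $j\in U$, so it factors out of the sums. Replacing products of entries of $Y_j$ by their brackets turns $\mathcal Q$ into
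$$\mathcal T\big((\bar V_b^{-1}V_j\bar V_b^{-1})_{vv}\big)=\mathcal T(\Gamma_b)+\tilde O(\eta_j/h).$$
Hence, at time $s$,
$$h^{1/2}\Big\|\sum_U\Delta_j\Big\|+h\Big\|\sum_U\mathcal Q(\Delta_j)-|U|\,\mathcal T(\Gamma_b)\Big\|=\tilde O\Big(\epsilon n_U+\sum_U\eta_j\Big).$$
Bernstein's inequality also gives $\sum_UV^{(j)}_{vv}(1)=|U|E^0+\tilde O(\sqrt{n_U})$.

Put $\hat E_b(t)=E^0+\sum_s[\mathcal T(\Gamma_b(s))+S_s]$ and insert these estimates in (9). After normalization, the weights of $\eta_j(s)$ are $d/(h(s)h(t))$ and $(d/(th(s)h(t)))^{1/2}$. Both are at most $1/s$. Therefore
$$d\sum_U\mathcal N_tV^{(j)}\mathcal N_t=|U|\operatorname{diag}\Big(\Omega,\frac d{h(t)}\hat E_b(t)\Big)+\tilde O\Big(\epsilon n_U+\sum_U\zeta_j\Big).\tag{10}$$

*(iii) Every agent is typical.* Put $\hat X_a=\sum_b\mu_{ab}\hat E_b$. Taking whole classes in (10) and using (8) gives
$$\mathcal N_t\bar V_a\mathcal N_t=\operatorname{diag}\Big(\sum_b\mu_{ab}\Omega,\ \frac d{h(t)}\hat X_a(t)\Big)+\tilde O(\epsilon).\tag{11}$$
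Taking the sets $O_i\cap\mathcal C_b$ then gives $\eta_i(t)=\tilde O(\epsilon+(M\zeta)_i/d)$.

Summing over $t$ with weights $1/t$ yields, componentwise, $\zeta\le\tilde O(\epsilon)\mathbf 1+\tilde O(1)(M/d)\zeta$. Iterate this $k=\lceil1/\alpha\rceil$ times, and expand
$$M^k=\tilde M^k+\sum_{l<k}M^l\bar M\tilde M^{k-1-l}.$$
The rows of $M/d$ have bounded sums. Also $\|\tilde M/d\|^k=\tilde O(N^{-1/2})$ and $\|\bar My/d\|_\infty\le C\|y\|/\sqrt N$. So $\|(M/d)^k\zeta\|_\infty=\tilde O(\|\zeta\|/\sqrt N)=\tilde O(\epsilon)$. We conclude that
$$\max_i\zeta_i+\max_i\eta_i(t)=\tilde O(\epsilon).\tag{12}$$

*(iv) Comparison with (3).* By (11), $\Gamma_b(s)$ and $(d\hat X_b(s))^{-1}$ agree within a factor $1+\tilde O(\epsilon)$. By (7), the increment of $X_a$ over $[s/d,(s+1)/d]$ is at most $\tilde O(1/(d+s))X_a(s/d)$.

Let $\lambda_s$ be the least factor within which $\hat X_a(s)$ and $X_a(s/d)$ agree for all $a$. The map $X\mapsto\mathcal T(X^{-1})$ reverses order and is homogeneous of degree $-1$. So the increments of $\hat E_b$ and $E_b$ in period $s$ agree within a factor $\lambda_s(1+\tilde O(\epsilon))$. It follows that
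$$\lambda_{s+1}\le\lambda_s\big(1+\tilde O(\epsilon)/s\big),\qquad \lambda_{H^2}=1+O(\epsilon).$$
Thus $\lambda_t=1+\tilde O(\epsilon)$, and $\hat E_b(t)$ and $E_b(t/d)$ agree within a factor $1+\tilde O(\epsilon)$.

Choose $\beta\le\alpha/12$ so small that every error $\tilde O(\epsilon)$ in this proof is at most $N^{-\alpha/12}$. At $t=\bar t$, equations (7), (11) and (12) give $\|V_i^{-1}\|\le C\Lambda/h<\Lambda^2/h$. Hence $t_*>T$, and Lemma 3.1 gives the individual bounds.

Finally, (2) and (7) give $E_b(t/d)\ge c\Lambda^{-1}(h(t)/d)I$. The trace of the $vv$ block of (10) then gives the estimate for $\bar{\mathcal R}_b$. ∎

## Appendix C

### Proof of Proposition 4.2

By (2), $\lambda_{\min}(X)'\ge\kappa/\lambda_{\min}(X)$ almost everywhere. This gives the lower bound, and integrating (3) gives the upper bound.

The flow $\dot X=-X+\mathcal T(X^{-1})$ points strictly into the compact convex set $\{aI\le X\le bI\}$, where $a=\sqrt\kappa/2$ and $b=2\|\mathcal T(I)\|/a$. By Brouwer's theorem it has an equilibrium $X_*$.

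Let $S=0$ and put $Z=X_*^{-1/2}X(\tau)X_*^{-1/2}/\sqrt{2\tau}$. In the time $\frac12\log\tau$,
$$\dot Z=-Z+\mathcal S(Z^{-1}),\qquad \mathcal S(Y)=X_*^{-1/2}\,\mathcal T(X_*^{-1/2}YX_*^{-1/2})\,X_*^{-1/2}.$$
Here $\mathcal S(I)=I$. For a unit vector $e$, (2) gives $e^\top\mathcal S(ee^\top)e\ge\kappa(e^\top X_*^{-1}e)^2\ge c$.

Let $\lambda=\max(\|Z\|,\|Z^{-1}\|)$. There are two cases.

- If $Ze=\lambda e$, then $Z^{-1}\le\lambda I-(\lambda-\lambda^{-1})ee^\top$, so $e^\top\dot Ze\le-c(\lambda-\lambda^{-1})$.
- If $Ze=\lambda^{-1}e$, then $Z^{-1}\ge\lambda^{-1}I+(\lambda-\lambda^{-1})ee^\top$, so $e^\top\dot Ze\ge c(\lambda-\lambda^{-1})$.

Hence $\dot\lambda\le-c(\lambda-\lambda^{-1})$ almost everywhere, and $Z\to I$. The same inequality excludes a second equilibrium.

If $\mathcal T(Y)=\kappa'Y$, then $X_*=\sqrt{\kappa'}I$. For every $S$ we have $(\operatorname{tr}X)'\ge\kappa'm^2/\operatorname{tr}X$, which integrates to the last claim. ∎

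### Proof of Proposition 4.3

Let $y_a'=\sum_b\mu_{ab}/y_b$ with $y_a(0)=1$. Both $X_a$ and $y_aX_*$ solve $X_a'=\sum_b\mu_{ab}\mathcal T(X_b^{-1})$. While two solutions agree within a factor $\lambda$, so do their derivatives. A strict initial bound therefore persists, and $X_a$ and $y_aX_*$ agree within a constant factor for all $\tau$.

Use the inner product with weights $\nu_a$. Then $\ell=\log y$ is the gradient flow, started at zero, of the convex function
$$\Phi(\ell)=\tfrac12\sum_{a,b}\nu_a\nu_b\omega_{ab}e^{-\ell_a-\ell_b}.$$
Convexity gives $\tau\Phi(\ell(\tau))\le\tau\Phi(u)+\frac12\|u\|^2$ for every $u$. Taking $u=\gamma\log\tau$ yields $\Phi(\ell(\tau))\le C\log^2\tau/\tau$. So every limit point of $\ell/\log\tau$ satisfies the cover constraints.

Next, $\Phi\le-\langle\nabla\Phi,\gamma\rangle\le\|\gamma\|\|\nabla\Phi\|$, and $\|\nabla\Phi\|\le C\Phi$. Along the flow these give $\|\ell'\|\le\|\gamma\|(-\log\Phi)'$ and $(1/\Phi)'\le C$. Hence $\|\ell(\tau)\|\le\|\gamma\|\log\tau+C$ for $\tau\ge1$.

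The minimizer is unique, so $\ell/\log\tau\to\gamma$. Clipping to $[0,1]$ preserves the constraints, so $0\le\gamma_a\le1$. Finally, $\operatorname{tr}E_a$ is comparable to $1+\int_0^\tau1/y_a=\tau^{1-\gamma_a+o(1)}$.

For the criterion, suppose an independent set has a larger share than its neighbours. Lower the constant vector $1/2$ slightly on the set and raise it equally on the neighbours. This preserves the constraints and reduces the norm.

Conversely, suppose the criterion holds and $1/2+u$ satisfies the constraints. For $r>0$, the set $\{u<-r\}$ is independent and its neighbours lie in $\{u>r\}$. Integrating over $r$ gives $\sum\nu_au_a\ge0$. So the constant vector is the minimizer. ∎

## Appendix D

### Proof of Theorem 2.2

By Lemma 3.1, part (a) follows once we show that $t_*=\infty$.

Let $G_j(s)$ and $Z_j(s)$ be the integrals of $\phi_j\phi_j^\top dr$ and $dw_j\phi_j^\top$ over period $s$. Let $\mathcal F_s$ be the past before that period's samples are drawn. These samples are independent of $\mathcal F_s$ and of that period's data. Put $n_*=n(N-1)(1-p)$ and
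$$\bar V=p\sum_jV^{(j)},\quad \tilde Y_i=Y_i-\frac1N\sum_kY_k,\quad \mathcal W=\frac1{n_*}\sum_i\tilde Y_i^\top\tilde Y_i,\quad W=\bar V^{-1/2}\mathcal W\bar V^{-1/2}.$$
The matrix $W$ measures disagreement relative to statistical uncertainty.

*(i) Common information.* We have $V_i-\bar V=\sum_{s,j}(\xi_{ij}(s)-p)G_j(s)$. Apply (T2) with the summands truncated at the bounds of Lemma 3.1(ii). The normalized variance is at most $d\sum_s\varrho_{s,t}^2=\tilde O(1/h(t))$. So
$$\mathcal N_t(V_i-\bar V)\mathcal N_t=\tilde O(h(t)^{-1/2}),\qquad t\le t_*.\tag{13}$$
Lemma 3.1 gives $\bar V_{\chi\chi}(t)\ge c\,dt\,I$ for $d\le t\le t_*$. By (6) and (13), the matrices $\mathcal N_sV_i\mathcal N_s$, $\mathcal N_s\bar V\mathcal N_s$ and their inverses are $\tilde O(1)$ for $d\le s<t_*$.

*(ii) Initial disagreement.* Let $\bar\xi_j$ be the mean of column $j$. By Itô's formula, $\mathcal W(d)$ equals
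$$\frac n{n_*}\sum_{s<d}\sum_jN\bar\xi_j(1-\bar\xi_j)G_j(s)$$
plus the local martingale $n_*^{-1}\sum_j\int\big(\sum_i(\xi_{ij}-p)\tilde Y_i\big)^\top dw_j\phi_j^\top$ and its transpose.

By (T2), the first term and $\bar V(d)$ agree within a factor $1+\tilde O(d^{-1/2})$. Also by (T2), $\|\xi(s)-p\mathbf 1\mathbf 1^\top\|^2=\tilde O(d)$. The normalized martingale therefore has quadratic variation $\tilde O\big(N^{-2}\,dN\sum_s\varrho_{s,d}\big)=\tilde O(1/N)$. Hence $W(d)=I+\tilde O(d^{-1/2})$.

*(iii) Disagreement does not collapse.* Define
$$\Psi=\operatorname{tr}W-\log\det W.$$
Let $t^\dagger$ be the first $t\ge d$ with $t=t_*$ or $\lambda_{\min}(W(t))<t^{-1/20}$. Fix $d\le s<t^\dagger$.

Normalize on both sides by $\bar V(s)^{-1/2}$, and let $\hat G$ and $\Xi$ be the resulting increments of $\bar V$ and $\mathcal W$. Put $\hat C=\mathbb E[\hat G\mid\mathcal F_s]$. With
$$y_i=\tilde Y_i\bar V^{-1/2},\qquad e_i=\sum_j(\xi_{ij}-p)Z_j\bar V^{-1/2},\qquad \bar e=N^{-1}\sum_ie_i,$$
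we have $\Xi=\Xi_1+\Xi_2$, where
$$\Xi_1=\frac1{n_*}\sum_i(y_i^\top e_i+e_i^\top y_i),\qquad \Xi_2=\frac1{n_*}\sum_i(e_i-\bar e)^\top(e_i-\bar e).$$
Given $\mathcal F_s$ and the period's data, the $e_i$ are centred and i.i.d. Itô's isometry gives $\mathbb E[e_i^\top e_i\mid\mathcal F_s]=n(1-p)\hat C$. Therefore $\mathbb E[\Xi\mid\mathcal F_s]=\hat C$.

Within a period the states are conditionally Gaussian. By (T1) and (T2), $e_i$ and $\Xi_1$ are $\tilde O(s^{-1/2})$, while $\Xi_2$ and $\hat G$ are $\tilde O(1/s)$. These bounds hold on our event and in every fixed conditional moment. Martingales below are stopped at $t^\dagger$, or earlier if one of the bounds already established fails.

Put $\Xi'=W^{-1/2}\Xi W^{-1/2}$, so that $\|\Xi'\|\le1/2$. We use the inequalities
$$(I+\hat G)^{-1}\le I-\hat G+\hat G^2,\quad \log\det(I+\hat G)\le\operatorname{tr}\hat G,\quad \log\det(I+\Xi')\ge\operatorname{tr}\Xi'-\|\Xi'\|_F^2.$$
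They give $\Psi_{s+1}-\Psi_s\le\Upsilon_s+\tilde O(s^{-3/2})$, where
$$\Upsilon_s=\operatorname{tr}\big((I-W^{-1})\Xi\big)+\operatorname{tr}\big((I-W)\hat G\big)+\|\Xi'\|_F^2.$$

Write $k_s=\operatorname{tr}(W^{-1}\hat C)$, $k_s'=\operatorname{tr}(W\hat C)$ and $c_s=\operatorname{tr}\hat C$. Then $k_s+k_s'\ge2c_s$. The $e_i$ are uncorrelated and $\sum_iy_i^\top y_i=n_*W$, so
$$\mathbb E\big[\|W^{-1/2}\Xi_1W^{-1/2}\|_F^2\mid\mathcal F_s\big]\le\frac CNk_s,$$
$$\mathbb E\big[\big(\operatorname{tr}((I-W^{-1})\Xi_1)\big)^2\mid\mathcal F_s\big]\le\frac CN\operatorname{tr}\big((W-2I+W^{-1})\hat C\big).$$
Bounding the other terms with $\|W^{-1}\|\le s^{1/20}$, we obtain
$$\mathbb E[\Upsilon_s\mid\mathcal F_s]\le2c_s-(1-C/N)(k_s+k_s')+\tilde O(s^{-9/5}),$$
$$\operatorname{Var}(\Upsilon_s\mid\mathcal F_s)\le(C/N)(k_s+k_s')+\tilde O(s^{-9/5}).$$

Fix a small constant $\epsilon_0>0$ and let $N$ be large. Apply (T3) with $a=1$ and $b=\sqrt d$, and use $k_s+k_s'\ge2c_s$. Outside an event of probability $d^{-1/2}$,
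$$\Psi_t+\epsilon_0\sum_{s=d}^{t-1}k_s\le C+4\epsilon_0\sum_{s=d}^{t-1}c_s,\qquad d\le t\le t^\dagger.$$
A second use of (T3), for the increments $c_s-\operatorname{tr}\hat G$, gives with the same probability
$$\sum_{s=d}^{t-1}c_s\le2+2\log\frac{\det\bar V(t)}{\det\bar V(d)}\le C\log t.$$
Consequently
$$\Psi_t+\epsilon_0\sum_{s=d}^{t-1}k_s\le C+C\epsilon_0\log t,\tag{14}$$
with $C$ independent of $\epsilon_0$. Take $C\epsilon_0\le1/40$. Since $\Psi\ge-\log\lambda_{\min}(W)$, inequality (14) gives $\lambda_{\min}(W(t))>t^{-1/20}$ for large $N$. Hence $t^\dagger=t_*$.

*(iv) Disagreement excites.* Let $P$ be the matrix that embeds $\mathbb R^m$ as the $v$ block. Put
$$\Gamma=P^\top\bar V^{-1}P,\qquad \Theta=P^\top\bar V^{-1}\mathcal W\bar V^{-1}P.$$
Let $K_j$ be the first $n$ columns of $\delta_j$, and $\bar K$ their average. For $d\le s<t_*$, equations (5) and (13) give
$$K_j-\bar K=-(\tilde Y_j\bar V^{-1}P)^\top\Pi+\tilde O(1/h(s)).$$
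Also $\Theta\ge s^{-1/20}\Gamma$ and $\Gamma^{-1}=\tilde O(h(s))$. Since $h(s)\ge\sqrt s$, the error term is negligible, and
$$\frac1N\sum_j(K_j-\bar K)(K_j-\bar K)^\top\ge c\,\Theta.$$

In the second half of the period, the conditional covariance of $x_j$ is at least $cI$. So $\mathbb E[G_j\mid\mathcal F_s]\ge c(I;0;K_j)(I;0;K_j)^\top$. Summing over $j$ and subtracting the mean gives $\bar V^{1/2}\hat C\bar V^{1/2}\ge cd\,P\Theta P^\top$.

The matrix Cauchy–Schwarz inequality, applied to $\mathcal W^{-1/2}P$ and $\mathcal W^{1/2}\bar V^{-1}P$, gives $P^\top\mathcal W^{-1}P\ge\Gamma\Theta^{-1}\Gamma$. Therefore
$$k_s\ge cd\operatorname{tr}(\Gamma\Theta^{-1}\Gamma\Theta)=cd\,\|\Theta^{-1/2}\Gamma\Theta^{1/2}\|_F^2\ge cd\,\|\Gamma(s)\|^2.$$
The size of the disagreement has cancelled from this bound.

Suppose $t=t_*<\infty$, and recall that $t>2d$. Since $\Gamma$ decreases, (14) gives $\|\Gamma(t)\|\le C\sqrt{\log t}/h(t)$. In (6) for $\bar V(t)$ we have $L=\tilde O(h(t)^{-1/2})$. With (13), this yields $\|V_i(t)^{-1}\|\le C\sqrt{\log t}/h(t)$ for all $i$. That contradicts the definition of $t_*$ and proves (a).

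*(v) Costs.* By (a) and the stability of $F$, the differences $x_j-x_j^0$ and $\hat u_j-u_j^0$ vanish in the seminorm $\limsup_T(T^{-1}\int_0^T\|\cdot\|^2)^{1/2}$. So does the transient caused by the test input. The triangle inequality and the Lipschitz property of $g$ give (b). ∎

## Appendix E

### Proof of Proposition 2.3

Fix $\Delta\ne0$. Put $b=(NT)^{-1/4}$ and $\theta'=\theta+b[-\Delta\mathbf K(\theta),\Delta]$. For large $T$, the matrix $\delta=\mathbf K(\theta')-\mathbf K(\theta)$ has norm at least $c_1b$. The total regrets under the two parameters are
$$\mathcal R=\sum_j\int_0^T\|v_j\|^2dr,\qquad \mathcal R'=\sum_j\int_0^T\|v_j-\delta\chi_j\|^2dr.$$
We may assume that $P_\theta(\mathcal R\le c\sqrt{NT})\ge3/4$, since otherwise $\theta$ is the required parameter.

Under $\theta$, the total squared $L^2$ distance of the states from those of the non-adaptive law is at most $C\mathcal R$. By the ergodic theorem, for $T\ge T_0$ the event
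$$\mathcal E=\Big\{\mathcal R\le c\sqrt{NT},\ \ \sum_j\int_0^T\chi_j\chi_j^\top dr\ge c_2NT\,I\Big\}$$
has $P_\theta(\mathcal E)\ge2/3$. For small $c$, the triangle inequality gives $\mathcal R'\ge c\sqrt{NT}$ on $\mathcal E$.

The drifts under the two parameters differ by $b\Delta v_j$. Stop when the accumulated $\theta$-regret reaches $2c\sqrt{NT}$. The event $\mathcal E$ is determined by the stopped paths, and by Girsanov's theorem their laws have relative entropy at most $Cc$. For small $c$, Pinsker's inequality gives $P_{\theta'}(\mathcal E)\ge1/2$. ∎
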